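\documentclass[11pt,a4paper,fleqn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EX}{\mathbb{E}_X}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Short Proof of the Detection Boundary\\ for Panel Slope Homogeneity Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test of slope homogeneity can miss heterogeneity that affects only a few units of a panel. Raiola and Salish determined when this happens by finding the limit laws of three standard tests under alternatives in which both the deviating group and its deviation are small. We give a short, self-contained proof of their theorem. A change of parameter removes the size of the group and of the deviation from every remainder estimate. One lemma on triangular quadratic forms then supplies the limit theory for all three tests, and a second deals with the estimated weights of the dispersion test. The argument also needs fewer assumptions: four error moments suffice for the two LM-type tests, and the dispersion test needs six rather than nine, with no inverse-moment condition.
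\end{abstract}

\section{Introduction}
The decision to pool a panel often rests on a test of slope homogeneity. A non-rejection is informative only about departures that the test could have detected, so one would like to know how small a deviating group can be. \citet{RS2025}, hereafter RS, answer this question. Suppose that $M$ of $N$ units, each observed $T$ times, have slopes at distance of order $1/\gamma$ from the rest. Theorem~1 of RS gives the limit laws of three standard tests in terms of the limit of $\sqrt{MT}/(\gamma N^{1/4})$. It places the detection boundary at
\[
  \gamma\asymp M^{1/2}T^{1/2}N^{-1/4}.
\]
This paper gives a simpler proof of that theorem.

The three tests have different origins. The statistic of \citet{PY2008}, hereafter PY, standardizes the dispersion measure of \citet{Swamy1970}. \citet{SC2013}, hereafter SC, regress the pooled residuals on the regressors unit by unit. \citet{BRS2016}, hereafter BRS, use the score for the variances of random slopes. Each of these papers studies local power when heterogeneity is spread over the whole cross section. The proof in RS, the only one we know for small groups, takes the statistics one at a time. For each it bounds a separate set of remainders in terms of $N$, $T$, $M$ and $\gamma$, and for two of them it imports the null theory, from BRS and from PY. The part based on PY assumes ninth moments of the errors and inverse moments of the residual variances.

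Our proof makes three simplifications. First, every residual vector that occurs can be written as $\epsilon+N^{1/4}Zh$. Here $\epsilon$ is the error vector, $Z$ is a function of the regressors with a fixed number of columns, and both $Z$ and $h$ have stochastically bounded norm. After this substitution, $M$ and $\gamma$ appear in no remainder, and the three noncentrality parameters are values of one quadratic form in $h$. Second, the SC and BRS statistics are the same functional of a strictly lower triangular matrix, variance estimators included. A third-moment bound on the blocks of that matrix controls every error term, and the same lemma gives the central limit theorem behind the PY statistic. Third, with probability tending to one, all $N$ variance estimates in the PY statistic are bounded away from zero at once. Their reciprocals can therefore be truncated, and H\"older's inequality replaces the moment theory for ratios of quadratic forms. Apart from elementary facts, we use only Lyapunov's central limit theorem and Burkholder's inequality.

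Several ingredients come from earlier work. From RS we keep the split into noise, drift and remainder, the mean-square comparison of the variance estimators with their error-based versions, and the comparison of each restricted residual variance with the sample variance of the errors. Expanding the reciprocal of that sample variance goes back to PY. Writing a quadratic form as a martingale is classical \citep{deJong1987,KP2001} and is built into the SC and BRS statistics; \citet{Chao2012} apply it conditionally on the design to projections with the diagonal removed. The lower-tail bound behind our truncation is a case of the inequality of \citet{Maurer2003}. For related testing problems, see \citet{KD2024} on approximate homogeneity and \citet{Qian2026} on local heterogeneity in moment condition models.

Sections~\ref{sec:model} and~\ref{sec:tests} set out the model and the statistics. Section~\ref{sec:power} states the theorem and describes the change of parameter, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:proofs} contains the proofs.

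\section{Preliminaries}\label{sec:model}
The observations on unit $i\in\mathcal N=\{1,\dots,N\}$ satisfy
\[
  y_i=x_i\beta_i+\epsilon_i ,
\]
where $y_i,\epsilon_i\in\mathbb R^T$, the $T\times K$ matrix $x_i$ has rows $x_{it}'$, and the slopes $\beta_i$ are nonrandom. The null hypothesis is that all $\beta_i$ are equal. Stacking the units gives $y$, $\epsilon$ and the $NT\times K$ matrix $X$. Limits are taken as $N,T\to\infty$ jointly, with $K$ fixed.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $u\circ w$ for the entrywise product of two vectors, and $\diag(D_i)$ for the block diagonal matrix with blocks $D_1,\dots,D_N$. We put $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. A subscript $X$, as in $\EX$, $\mathbb P_X$ or $\|\xi\|_{p,X}$, indicates conditioning on $X$. The constant $C$ does not depend on $i$, $t$, $N$ or $T$, and may change from line to line.

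\begin{assumption}[Errors]\label{A1}
Given $X$, the $\epsilon_{it}$ are independent, with mean zero, variance $\sigma_i^2\in[1/C,C]$, and $\EX\epsilon_{it}^4\le C$.
\end{assumption}

\begin{assumption}[Regressors]\label{A2}
$\|x_{it}\|_6\le C$, and $X'X/(NT)$ converges in probability to a nonrandom positive definite matrix $S$.
\end{assumption}

No other restriction is placed on the dependence of the regressors over time or across units.

\section{Test Statistics}\label{sec:tests}
All three tests use the pooled estimator $\hat\beta_{LS}=(X'X)^{-1}X'y$ and its residuals $\hat\epsilon=y-X\hat\beta_{LS}$. The first two presuppose that each $x_i$ has rank $K$. They involve the projections $P_i=x_i(x_i'x_i)^{-1}x_i'$, whose entries we denote by $P_{i,ts}$. Let $P=\diag(P_i)$.

\subsection{The dispersion-based $\Delta$ test}
Put $\hat\beta_i=(x_i'x_i)^{-1}x_i'y_i$, $\tilde\sigma_i^2=|\hat\epsilon_i|^2/(T-1)$ and $\tilde\Sigma=\diag(\tilde\sigma_i^2I_T)$, and let $\hat\beta_{WLS}$ solve $X'\tilde\Sigma^{-1}(y-Xb)=0$. The PY statistic is
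\[
  \Delta=\frac{\mathcal S_{PY}-NK}{\sqrt{2NK}},\qquad
  \mathcal S_{PY}=\sum_i(\hat\beta_i-\hat\beta_{WLS})'\frac{x_i'x_i}{\tilde\sigma_i^2}(\hat\beta_i-\hat\beta_{WLS}).
\]
Because $x_i(\hat\beta_i-b)=P_i(y_i-x_ib)$ for every $b$, we also have
\begin{equation}\label{eq:SPY}
  \mathcal S_{PY}=(y-X\hat\beta_{WLS})'\tilde\Sigma^{-1}P(y-X\hat\beta_{WLS}).
\end{equation}

\subsection{The residual-based $\mathcal J$ test}
The SC statistic is $\mathcal J=(N^{-1/2}\hat\epsilon'P\hat\epsilon-\hat B)/\hat{\mathcal V}^{1/2}$, where
\[
  \hat B=\frac1{\sqrt N}\sum_{i,t}\hat\epsilon_{it}^2P_{i,tt},\qquad
  \hat{\mathcal V}=\frac4N\sum_{i,t}\Bigl(\hat\epsilon_{it}\sum_{s<t}P_{i,ts}\hat\epsilon_{is}\Bigr)^2 .
\]

\subsection{The $LM$ variance test}
The BRS statistic is $LM=\hat s'\hat V^{-1}\hat s$, where
\[
  \hat s=\sum_{i,t}\hat s_{it},\qquad
  \hat V=\sum_{i,t}\hat s_{it}\hat s_{it}',\qquad
  \hat s_{it}=\hat\epsilon_{it}\sum_{s<t}(x_{it}\circ x_{is})\hat\epsilon_{is}\in\mathbb R^K .
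\]

\section{Asymptotic Local Power Analysis}\label{sec:power}
Let $G_2\subset\mathcal N$ be a nonrandom group of $M\ge1$ units, and fix $\lambda\in\mathbb R^K$. The doubly local alternatives of RS are
\[
  H_{1,n}:\quad \beta_i=\beta+\frac{\lambda}{\gamma}\,\mathbf 1\{i\in G_2\},\qquad
  \frac MN\to m_0\in[0,1),\qquad
  c_{NT}:=\frac{\sqrt{MT}}{\gamma N^{1/4}}\to c\in[0,\infty).
\]
The group size $M$ may stay bounded. The limit laws involve the symmetric matrices
\begin{align*}
  \hat S_i&=\frac{x_i'x_i}{T}, &
  \hat W_i&=\frac1T\sum_t(1-P_{i,tt})x_{it}x_{it}',\\
  \hat Q_i&=\frac{x_i'x_i}{T\sigma_i^2}, &
  \hat\Omega_{k,i}&=\frac1{2T^2}\sum_t\sum_{s<t}x_{it,k}x_{is,k}(x_{it}x_{is}'+x_{is}x_{it}'),\quad k=1,\dots,K.
\end{align*}
When $H$ stands for one of $S$, $Q$, $W$, $\Omega_k$, put
\[
  H=\plim\frac1N\sum_i\hat H_i,\qquad H^{(G_2)}=\plim\frac1M\sum_{i\in G_2}\hat H_i .
\]
For $F\in\{S,Q\}$, define
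\begin{equation}\label{eq:D}
  \mathcal D(H,F)=c^2\lambda'\Bigl[H^{(G_2)}+m_0\bigl(F^{(G_2)}F^{-1}HF^{-1}F^{(G_2)}-2H^{(G_2)}F^{-1}F^{(G_2)}\bigr)\Bigr]\lambda .
\end{equation}
The matrix $Q$ is invertible because $Q\ge S/C$. Finally, let
\[
  \mathcal V_0=\plim\frac4N\sum_{i,t}\sum_{s<t}\sigma_i^4P_{i,ts}^2,\qquad
  \Psi=\plim\frac1{NT^2}\sum_{i,t}\sum_{s<t}\sigma_i^4(x_{it}\circ x_{is})(x_{it}\circ x_{is})'.
\]
As in RS, each part of the theorem presupposes that the probability limits entering it exist and are finite constants. The limit $S^{(G_2)}$ is needed only if $m_0>0$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{A1} and~\ref{A2} and $H_{1,n}$ hold.
\begin{description}
\item[(PY test)] If $\sqrt N/T\to0$, $\EX\epsilon_{it}^6\le C$ and $N^{-1}\sum_{i,t}P_{i,tt}^2\pto0$, then
\[
  \Delta\dto\mathrm N(\delta_\Delta,1),\qquad
  \delta_\Delta=\frac{\mathcal D(Q,Q)}{\sqrt{2K}}
  =\frac{c^2}{\sqrt{2K}}\lambda'\bigl(Q^{(G_2)}-m_0Q^{(G_2)}Q^{-1}Q^{(G_2)}\bigr)\lambda .
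\]
\item[(SC test)] If $\mathcal V_0>0$, then
\[
  \mathcal J\dto\mathrm N(\delta_{\mathcal J},1),\qquad
  \delta_{\mathcal J}=\mathcal D(W,S)/\sqrt{\mathcal V_0}.
\]
\item[(BRS test)] If $\Psi$ is nonsingular, then
\[
  LM\dto\chi^2_K(\delta_{LM}'\Psi^{-1}\delta_{LM}),\qquad
  \delta_{LM,k}=\mathcal D(\Omega_k,S),\quad k=1,\dots,K.
\]
\end{description}
In particular, for $c=0$ the limits are $\mathrm N(0,1)$, $\mathrm N(0,1)$ and $\chi_K^2$.
\end{theorem}

These are the conclusions of Theorem~1 of RS, under fewer hypotheses. RS assume sixth error moments throughout. For the PY test they also assume ninth moments and a bound on the inverse moments, of some order above four, of $\epsilon_i'(I_T-P_i)\epsilon_i/(T-1)$. We keep their rate and leverage conditions for that test. We do not need identically distributed errors or a limit for each $x_i'x_i/T$. As in RS, the SC and BRS parts leave the relative growth of $N$ and $T$ free.

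One point of interpretation should be made explicit. RS condition each $\epsilon_i$ on $x_i$ and exclude serial and cross-sectional dependence. Assumption~\ref{A1} reads this as independence given the whole design, which covers both independent pairs $(x_i,\epsilon_i)$ and errors independent of $X$. Independence of the errors alone would not be enough for the result to hold.\footnote{Let $K=1$, let all $x_{it}$ and $f_t$ be independent random signs, and set $\epsilon_{it}=f_tx_{it}$. The errors are i.i.d., and each $\epsilon_i$ is independent of $x_i$. Yet $\hat\beta_i-\beta_i=T^{-1}\sum_tf_t$ for every $i$. With $\gamma=NT$ one finds $\hat\epsilon'P\hat\epsilon\to0$, $\hat B/\sqrt N\pto1$ and $\hat{\mathcal V}=O_p(1)$, so $\mathcal J\pto-\infty$.}

\subsection{On the noncentrality parameters}\label{sec:param}
The common form \eqref{eq:D} comes from the change of parameter on which the proof rests. Define
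\begin{equation}\label{eq:Z}
  L_i=\Bigl(\frac{\sqrt T}{N^{1/4}}(\beta_i-\beta),\ \frac{I_K}{\sqrt N}\Bigr),\qquad
  Z_i=\frac{x_iL_i}{\sqrt T},\qquad
  h(b)=\begin{pmatrix}1\\ N^{1/4}\sqrt T\,(\beta-b)\end{pmatrix},
\end{equation}
and stack the $Z_i$ into the $NT\times(K+1)$ matrix $Z$. Since $N^{1/4}Z_ih(b)=x_i(\beta_i-b)$,
\begin{equation}\label{eq:resid}
  y-Xb=\epsilon+N^{1/4}Zh(b)\qquad\text{for every }b\in\mathbb R^K .
\end{equation}
Under $H_{1,n}$ the first column of $L_i$ is $c_{NT}M^{-1/2}\lambda$ for $i\in G_2$ and zero otherwise. Hence
\begin{equation}\label{eq:L}
  \sum_i|L_i|^2=c_{NT}^2|\lambda|^2+K\le C,
\end{equation}
and multiplying out the blocks gives
\begin{equation}\label{eq:Gamma}
  \sum_iL_i'\hat H_iL_i\pto\Gamma_H:=
  \begin{pmatrix}
    c^2\lambda'H^{(G_2)}\lambda & c\sqrt{m_0}\,\lambda'H^{(G_2)}\\
    c\sqrt{m_0}\,H^{(G_2)}\lambda & H
  \end{pmatrix}.
\end{equation}
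For $H=S$ we use only the last $K$ rows of \eqref{eq:Gamma}. If $m_0=0$, these converge to $(0,S)$ whether or not $S^{(G_2)}$ exists, because $M^{-1}\sum_{i\in G_2}\hat S_i=O_p(1)$.

For $F\in\{S,Q\}$, let $h_F$ be the unique vector with first entry $1$ that is annihilated by the last $K$ rows of $\Gamma_F$. Then
\begin{equation}\label{eq:hF}
  h_F=\begin{pmatrix}1\\-c\sqrt{m_0}\,F^{-1}F^{(G_2)}\lambda\end{pmatrix},
  \qquad h_F'\Gamma_Hh_F=\mathcal D(H,F).
\end{equation}
The equations defining $h_F$ are the limiting normal equations of the pooled estimator, with $F=S$ for least squares and $F=Q$ for weighted least squares. Thus the estimator determines $h_F$, the test determines $\Gamma_H$, and the drift is $h_F'\Gamma_Hh_F$.

\subsection{Panels with many groups}
The proof uses the two-group structure only through \eqref{eq:L} and \eqref{eq:Gamma}. It therefore applies to any number of groups, in the spirit of Corollary~1 of RS.

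\begin{corollary}\label{cor}
Replace $H_{1,n}$ by the condition $T\sum_i|\beta_i-\beta|^2=O(\sqrt N)$. In place of the limits over $G_2$, assume that $\sum_iL_i'\hat H_iL_i$ has a finite nonrandom probability limit $\Gamma_H$, for $H=S$ and for the matrices of the test considered. Then Theorem~\ref{thm} holds with $\mathcal D(H,F)$ defined as $h_F'\Gamma_Hh_F$, where $h_F$ has first entry $1$ and is annihilated by the last $K$ rows of $\Gamma_F$.
\end{corollary}

\section{Conclusions}\label{sec:concl}
The three tests share a detection boundary because each is, to first order, a quadratic form in the residuals with fluctuations of order $\sqrt N$. Heterogeneity shifts such a form by at most the order of $T\sum_i|\beta_i-\beta|^2$, which is $MT|\lambda|^2/\gamma^2$ for a single deviating group. Normalizing by $\sqrt N$ at the outset leads to one argument for all three tests, which needs no earlier distribution theory for them and uses fewer moments.

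\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}\label{sec:proofs}
Assumptions~\ref{A1} and~\ref{A2} and $H_{1,n}$ are in force. For martingale differences $\xi_t$ and $p\ge2$, the inequality of \citet{Burkholder1973}, followed by Minkowski's, states that
\begin{equation}\label{eq:B}
  \Bigl\|\sum_t\xi_t\Bigr\|_p^2\le C_p\Bigl\|\sum_t\xi_t^2\Bigr\|_{p/2}\le C_p\sum_t\|\xi_t\|_p^2,
\end{equation}
where $C_p$ depends only on $p$. We apply it conditionally on $X$. Bounds on moments, conditional or not, are turned into $O_p$ and $o_p$ statements by Markov's inequality.

\begin{lemma}\label{lem:design}
Let $Z_{it}$ denote the $t$-th row of $Z_i$.
\begin{itemize}
\item[(a)] $\|Z_i\|_6\le C|L_i|$ and $\bigl\|\max_t|Z_{it}|\bigr\|_6\le CT^{-1/3}|L_i|$. In particular, $|Z|=O_p(1)$.
\item[(b)] If $D=\diag(D_i)$ is a function of $X$ with $T\times T$ blocks satisfying $\|D_i\|_3\le C$, then $\E\sum_i|D_i|^2|Z_i|^2\le C$ and $Z'D\epsilon=O_p(1)$.
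\item[(c)] $\hat\epsilon=\epsilon+N^{1/4}Z\hat h$, where $\hat h:=h(\hat\beta_{LS})\pto h_S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\|Z_{it}\|_6\le CT^{-1/2}|L_i|$. Now use $\|Z_i\|_6^2\le\sum_t\|Z_{it}\|_6^2$, $\max_t|Z_{it}|^6\le\sum_t|Z_{it}|^6$ and \eqref{eq:L}.

(b) By Assumption~\ref{A1}, H\"older's inequality, (a) and \eqref{eq:L},
\[
  \E|Z'D\epsilon|^2\le C\,\E\sum_i|D_i|^2|Z_i|^2\le C\sum_i\|D_i\|_3^2\|Z_i\|_6^2\le C .
\]

(c) The identity is \eqref{eq:resid}. The last $K$ columns of $Z$ are $X/\sqrt{NT}$, so the normal equations say that the last $K$ entries of $N^{-1/4}Z'\epsilon+Z'Z\hat h$ vanish. The first term is $o_p(1)$, since $\EX|Z'\epsilon|^2\le C|Z|^2$. The last $K$ rows of $Z'Z=\sum_iL_i'\hat S_iL_i$ converge to those of $\Gamma_S$ by \eqref{eq:Gamma}. As $\hat h$ has first entry $1$ and $S$ is invertible, $\hat h\pto h_S$.
\end{proof}

\begin{lemma}\label{lem:form}
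Let $A=\diag(A_i)$ be a function of $X$ with strictly lower triangular $T\times T$ blocks. Suppose that $\|A_i\|_3\le C$ and that $N^{-1}\sum_i\sigma_i^4|A_i|^2\pto v$, a positive constant. Then:
\begin{itemize}
\item[(a)] $N^{-1/2}\epsilon'A\epsilon\dto\mathrm N(0,v)$.
\item[(b)] If $Z'(A+A')Z/2\pto\Gamma$, a constant matrix, then $N^{-1/2}\hat\epsilon'A\hat\epsilon\dto\mathrm N(h_S'\Gamma h_S,v)$.
\item[(c)] $N^{-1}|\hat\epsilon\circ A\hat\epsilon|^2\pto v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The entries of $\epsilon\circ A\epsilon$ are $\xi_{it}=\epsilon_{it}\sum_{s<t}A_{i,ts}\epsilon_{is}$. Put $U_i=\sum_t\xi_{it}$ and $V_i=\sum_t\xi_{it}^2$. Given $X$, the $\xi_{it}$ are martingale differences in $t$, the pairs $(U_i,V_i)$ are independent, and
\[
  \EX U_i=0,\qquad \EX U_i^2=\EX V_i=\sigma_i^4|A_i|^2 .
\]
The two factors of $\xi_{it}$ are conditionally independent, so \eqref{eq:B} gives $\|\xi_{it}\|_{4,X}^2\le C\sum_sA_{i,ts}^2$. A second use of \eqref{eq:B} gives $\|U_i\|_{4,X}^2\le C\|V_i\|_{2,X}\le C|A_i|^2$. Therefore
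\begin{equation}\label{eq:lyap}
  \frac1{N^2}\sum_i\EX(U_i^4+V_i^2)\le\frac C{N^2}\sum_i|A_i|^4
  \le\frac C{N^2}\Bigl(\sum_i|A_i|^3\Bigr)^{4/3}=O_p(N^{-2/3}).
\end{equation}
Every subsequence has a further subsequence along which, almost surely, the left side tends to $0$ and $N^{-1}\sum_i\EX U_i^2$ tends to $v$. Along it, Lyapunov's theorem applies conditionally on $X$ to $\epsilon'A\epsilon=\sum_iU_i$, and dominated convergence removes the conditioning.

(b) By Lemma~\ref{lem:design}(c),
\[
  N^{-1/2}\hat\epsilon'A\hat\epsilon=N^{-1/2}\epsilon'A\epsilon+N^{-1/4}\hat h'Z'(A+A')\epsilon+\hat h'Z'AZ\hat h .
\]
The middle term is $O_p(N^{-1/4})$ by Lemma~\ref{lem:design}(b), and the last term tends to $h_S'\Gamma h_S$ in probability.

(c) By \eqref{eq:lyap} and Chebyshev's inequality, $N^{-1}|\epsilon\circ A\epsilon|^2=N^{-1}\sum_iV_i\pto v$. By the triangle inequality, it remains to show that $N^{-1/2}(\hat\epsilon\circ A\hat\epsilon-\epsilon\circ A\epsilon)$ has norm $o_p(1)$. By Lemma~\ref{lem:design}(c), this vector is a linear combination, with $O_p(1)$ coefficients, of
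\[
  N^{-1/4}\,u\circ A\epsilon,\qquad N^{-1/4}\,\epsilon\circ Au,\qquad u\circ Aw,
\]
where $u$ and $w$ range over the $K+1$ columns of $Z$. For the first two kinds, Lemma~\ref{lem:design}(b) gives
\[
  \EX\bigl(|u\circ A\epsilon|^2+|\epsilon\circ Au|^2\bigr)
  =\sum_i\sigma_i^2\Bigl(\sum_{t,s}u_{it}^2A_{i,ts}^2+|A_iu_i|^2\Bigr)
  \le C\sum_i|A_i|^2|Z_i|^2=O_p(1).
\]
For the third, bound the norm by the sum of the norms of the $N$ blocks. H\"older's inequality, Lemma~\ref{lem:design}(a) and \eqref{eq:L} then give
\[
  \E|u\circ Aw|\le\sum_i\E\Bigl[\max_t|Z_{it}|\;|A_i|\,|Z_i|\Bigr]\le CT^{-1/3}\sum_i|L_i|^2\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, BRS test]
Fix a nonzero $a\in\mathbb R^K$ and take $A_{i,ts}=T^{-1}a'(x_{it}\circ x_{is})\mathbf 1\{s<t\}$. Then $|A_i|\le|a||x_i|^2/T$, so $\|A_i\|_3\le C$. From the definitions,
\[
  \hat\epsilon'A\hat\epsilon=\frac{a'\hat s}{T},\qquad
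  |\hat\epsilon\circ A\hat\epsilon|^2=\frac{a'\hat Va}{T^2},\qquad
  \frac{Z'(A+A')Z}2=\sum_ka_k\sum_iL_i'\hat\Omega_{k,i}L_i .
\]
Lemma~\ref{lem:form} applies with $v=a'\Psi a$. By \eqref{eq:Gamma} and \eqref{eq:hF}, it gives $a'\hat s/(\sqrt NT)\dto\mathrm N(a'\delta_{LM},a'\Psi a)$ and $a'\hat Va/(NT^2)\pto a'\Psi a$. Since $a$ is arbitrary and $\hat V$ is symmetric, $\hat s/(\sqrt NT)\dto\mathrm N(\delta_{LM},\Psi)$ and $\hat V/(NT^2)\pto\Psi$. The continuous mapping theorem finishes the proof.
\end{proof}

The PY test requires one more step, which replaces $\tilde\Sigma$ by $\Sigma=\diag(\sigma_i^2I_T)$.

\begin{lemma}\label{lem:weights}
Suppose that $\sqrt N/T\to0$ and $\EX\epsilon_{it}^6\le C$, and let $R=\tilde\Sigma^{-1}-\Sigma^{-1}$. Then
\[
  Z'RZ=o_p(1),\qquad Z'R\epsilon=o_p(N^{1/4}),\qquad \epsilon'RP\epsilon=o_p(N^{1/2}).
\]
\end{lemma}

\begin{proof}
Put $e_i=\epsilon_i/\sigma_i$ and define vectors $z,q,\tilde q,r,\rho\in\mathbb R^N$ by
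\[
  z_i=|P_ie_i|^2,\quad q_i=\frac{|e_i|^2}{T-1},\quad \tilde q_i=\frac{\tilde\sigma_i^2}{\sigma_i^2},\quad
  r_i=\frac1{\tilde q_i}-1,\quad \rho_i=\frac1{\max(q_i,1/2)}-1 .
\]
The blocks of $R$ are $r_i\sigma_i^{-2}I_T$. Each $z_i$ is a sum of $K$ terms $(u'e_i)^2$, where $u$ is a unit vector determined by $X$. Hence \eqref{eq:B}, with $p=6$ and $p=3$, gives
\begin{equation}\label{eq:zq}
  \|z_i\|_{3,X}\le C,\qquad \|q_i-1\|_{3,X}\le CT^{-1/2}.
\end{equation}
In particular, $|z|=O_p(\sqrt N)$.

\smallskip\noindent\emph{Step 1: $|r-\rho|=o_p(1)$.}
The vector $d_i=(\hat\epsilon_i-\epsilon_i)/\sigma_i$ lies in the range of $P_i$, so
\[
  (T-1)|\tilde q_i-q_i|=\bigl|2d_i'P_ie_i+|d_i|^2\bigr|\le z_i+2|d_i|^2 .
\]
Lemma~\ref{lem:design} gives $\sum_i|d_i|^2=O_p(\sqrt N)$, and thus $|\tilde q-q|=O_p(\sqrt N/T)=o_p(1)$. Next, let the constant $\kappa$ bound $\EX e_{it}^4$, and put $\theta=1/(2\kappa)$. Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$,
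\[
  \mathbb P_X(q_i<\tfrac12)\le\exp\Bigl(\frac{\theta T}2\Bigr)\prod_t\EX\exp(-\theta e_{it}^2)
  \le\exp\Bigl(\frac{T(\kappa\theta^2-\theta)}2\Bigr)=\exp\Bigl(-\frac T{8\kappa}\Bigr).
\]
This is $o(1/N)$. With probability tending to one, therefore, $q_i\ge1/2$ and $\tilde q_i\ge1/4$ for all $i$, in which case $|r-\rho|\le8|\tilde q-q|$.

\smallskip\noindent\emph{Step 2: moments of $\rho_i$.}
Checking the cases $q_i\ge1/2$ and $q_i<1/2$ shows that
\[
  \rho_i^2\le|\rho_i|\le2|q_i-1|,\qquad |\rho_i+(q_i-1)|\le2(q_i-1)^2 .
\]
Moreover, $\EX[e_{it}e_{is}|e_i|^2]$ is zero for $s\ne t$ and equals $\EX e_{it}^4+T-1$ for $s=t$. Consequently,
\[
  \EX[z_i(q_i-1)]=\frac1{T-1}\sum_tP_{i,tt}\,\EX e_{it}^4\in[0,C/T].
\]
By H\"older's inequality and \eqref{eq:zq}, $\EX[z_i(q_i-1)^2]\le C/T$ and $\EX[z_i^2|q_i-1|]\le CT^{-1/2}$. Together these bounds give
\begin{equation}\label{eq:rho}
  \bigl|\EX[\rho_iz_i]\bigr|+\EX[\rho_i^2z_i]\le\frac CT,\qquad
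  \EX|\rho_i|+\EX[\rho_i^2z_i^2]\le\frac C{\sqrt T}.
\end{equation}

\smallskip\noindent\emph{Step 3: the three bounds.}
Given $X$, the $\rho_iz_i$ are independent. By \eqref{eq:rho}, their sum has conditional mean $O(N/T)=o(\sqrt N)$ and conditional variance $o(N)$. Using this, Step~1, \eqref{eq:rho}, $|Z|=O_p(1)$ and $Z_i'\epsilon_i=Z_i'P_i\epsilon_i$, we obtain
\begin{align*}
  |Z'RZ|&\le C\sum_i|\rho_i||Z_i|^2+C|r-\rho||Z|^2=o_p(1),\\
  |Z'R\epsilon|^2&\le C|Z|^2\sum_ir_i^2z_i\le C|Z|^2\Bigl(\sum_i\rho_i^2z_i+|r-\rho|^2|z|\Bigr)=o_p(\sqrt N),\\
  |\epsilon'RP\epsilon|&=|r'z|\le|\rho'z|+|r-\rho||z|=o_p(\sqrt N).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, PY test]
We have $Z'\Sigma^{-1}Z=\sum_iL_i'\hat Q_iL_i$ and $\EX|Z'\Sigma^{-1}\epsilon|^2\le C|Z|^2$. So \eqref{eq:Gamma} and Lemma~\ref{lem:weights} give
\[
  Z'\tilde\Sigma^{-1}Z\pto\Gamma_Q,\qquad N^{-1/4}Z'\tilde\Sigma^{-1}\epsilon\pto0 .
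\]
Put $\tilde h=h(\hat\beta_{WLS})$. The weighted normal equations say that the last $K$ entries of $N^{-1/4}Z'\tilde\Sigma^{-1}\epsilon+Z'\tilde\Sigma^{-1}Z\tilde h$ vanish, so $\tilde h\pto h_Q$. Substitute \eqref{eq:resid} into \eqref{eq:SPY}, and use $PZ=Z$, Lemma~\ref{lem:weights} and \eqref{eq:hF}:
\begin{align*}
  N^{-1/2}\mathcal S_{PY}
  &=N^{-1/2}\epsilon'\tilde\Sigma^{-1}P\epsilon+2N^{-1/4}\tilde h'Z'\tilde\Sigma^{-1}\epsilon+\tilde h'Z'\tilde\Sigma^{-1}Z\tilde h\\
  &=N^{-1/2}\epsilon'\Sigma^{-1}P\epsilon+\mathcal D(Q,Q)+o_p(1).
\end{align*}
Now take $A_{i,ts}=2\sigma_i^{-2}P_{i,ts}\mathbf 1\{s<t\}$. Since $\operatorname{tr}P_i=|P_i|^2=K$,
\[
  \epsilon'\Sigma^{-1}P\epsilon-NK=\epsilon'A\epsilon+\sum_{i,t}P_{i,tt}\Bigl(\frac{\epsilon_{it}^2}{\sigma_i^2}-1\Bigr),
  \qquad \sigma_i^4|A_i|^2=2K-2\sum_tP_{i,tt}^2 .
\]
The sum over $(i,t)$ has conditional mean zero and conditional variance at most $C\sum_{i,t}P_{i,tt}^2=o_p(N)$. Lemma~\ref{lem:form}(a) applies to $\epsilon'A\epsilon$ with $v=2K$. Hence $\sqrt{2K}\,\Delta\dto\mathrm N(\mathcal D(Q,Q),2K)$.
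\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, SC test]
Take $A_{i,ts}=2P_{i,ts}\mathbf 1\{s<t\}$, so that $|A_i|^2\le2K$. The matrix $(A_i+A_i')/2$ is $P_i$ with its diagonal set to zero. Therefore
\[
  \mathcal J=\frac{N^{-1/2}\hat\epsilon'A\hat\epsilon}{N^{-1/2}|\hat\epsilon\circ A\hat\epsilon|},\qquad
  \frac{Z'(A+A')Z}2=\sum_iL_i'\hat W_iL_i\pto\Gamma_W .
\]
The claim follows from Lemma~\ref{lem:form}, with $v=\mathcal V_0$, and \eqref{eq:hF}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Identity \eqref{eq:resid} holds for any slopes, and $\sum_i|L_i|^2=TN^{-1/2}\sum_i|\beta_i-\beta|^2+K$ is bounded. The convergence in \eqref{eq:Gamma} is now a hypothesis, and the lower right block of $\Gamma_F$ is still the invertible matrix $F$. The proofs above use nothing else about the slopes.
\end{proof}

\end{document}
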